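# Exact Conditions for the Convergence of Linear Response Propagation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Loopy Belief Propagation, Linear Response, Scheduling, Asynchronous Iteration

## Abstract

The linear response algorithm of Welling and Teh estimates covariances in a graphical model by propagating super-messages around a fixed point of belief propagation. Their convergence theorem assumes that the fixed point is stable. In this paper we determine, on every discrete factor graph with positive potentials, exactly when the same undamped updates converge under some schedule, and exactly when they converge under all schedules. Schedules may use delayed values. The first condition is much weaker than stability. It holds whenever any damping scheme succeeds, and for binary pairwise models it holds at every nondegenerate local minimum of the Bethe free energy. The second condition is stronger than stability, which corrects the scheduling clause of the original theorem. For Gaussian random fields, the super-messages can be scheduled to invert any positive definite matrix, while convergence in every order is equivalent to walk-summability.

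## 1 Introduction

Belief propagation (BP) finds stationary points of the Bethe free energy [20]. Welling and Teh [19] differentiated its updates with respect to the node potentials and obtained a linear recursion for "super-messages", whose solution estimates the covariance of any two variables. Their Theorem 6 states that at a stable fixed point of BP this recursion converges to a unique solution under any scheduling. Their proof covers parallel updates (see also [6]). For other schedules it appeals to the Stein–Rosenberg theorem, which requires a nonnegative iteration matrix.

Two questions remain. The first is whether stability is needed, since minima of the Bethe free energy can be unstable [5]. Damping helps when all eigenvalues of the linearization have real part below one [18], but Watanabe [17, section 8.7] recently exhibited a Gaussian minimum that is unstable for every damping constant. It is also known that asynchrony can stabilize some linear systems [9]. We know of no earlier exact criterion for the existence of a convergent schedule.

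The second question is when the schedule is irrelevant. For scalar iterations with delays, this was settled by Chazan and Miranker [3]. For vector-valued messages, the standard contraction conditions [2, 4] are only sufficient. For Gaussian BP, walk-summability is known to be sufficient [11].

We answer both questions. Our main result (theorem 1) shows that, degeneracy aside, the only obstacle to a convergent schedule is a growing mode in which no two walks cancel. In particular, anything that damping can stabilize can be stabilized by delays alone. The reason is that a single long walk carries very little weight, even when the sum over all walks explodes. This lets us round an average of schedules to one schedule, using the Shapley–Folkman lemma [15].

Sections 2 and 3 describe the updates and their schedules. Sections 4 and 5 prove the two criteria. Section 6 makes them explicit for binary variables and bounds the length of the schedule. Section 7 treats matrix inversion, section 8 gives examples, and section 9 discusses what is left open.

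## 2 Factor Graphs and Linear Response

Let $P(x)\propto\prod_\alpha\psi_\alpha(x_\alpha)\prod_i\psi_i(x_i)$, where the potentials are positive and each variable has finitely many states, at least two. The BP updates are, up to normalization,

$$n_{i\alpha}(x_i)\leftarrow\psi_i(x_i)\prod_{\beta\ni i,\,\beta\ne\alpha}m_{\beta i}(x_i),\qquad m_{\alpha i}(x_i)\leftarrow\sum_{x_{\alpha\setminus i}}\psi_\alpha(x_\alpha)\prod_{j\in\alpha\setminus i}n_{j\alpha}(x_j).$$

Fix any positive fixed point, stable or not, with beliefs $b_i,b_\alpha$. Perturb each $\log\psi_i$ in a direction $\theta_i$. The first order changes in the log-messages are the super-messages of [19], with updates

$$N_{i\alpha}\leftarrow\theta_i+\sum_{\beta\ni i,\,\beta\ne\alpha}M_{\beta i},\tag{1}$$

$$M_{\alpha i}(x_i)\leftarrow\sum_{j\in\alpha\setminus i}\mathbb E_{b_\alpha}[N_{j\alpha}(x_j)\mid x_i].\tag{2}$$

Additive constants are immaterial, so we center all functions of $x_i$ under $b_i$ and give them the $L^2(b_i)$ norm. The response at node $i$ is $R_i=\theta_i+\sum_{\alpha\ni i}M_{\alpha i}$. When $\theta$ is the centered indicator of $x_k=y_k$, the covariance estimate is $C_{ik}(x_i,y_k)=b_i(x_i)R_i(x_i)$.

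We index super-messages by $e,f,g$ and collect them in a vector $z$, in a space $U$ of dimension $q$. Then (1,2) read $z\leftarrow s+Lz$, where only $s$ depends on $\theta$. Let $P_e$ be the projection onto super-message $e$, let $L_{ef}=P_eLP_f$, and write $\rho$ for the spectral radius. A *walk* $w=(e_0,\dots,e_n)$ has length $|w|=n$ and operator

$$A_w=P_{e_0}LP_{e_1}L\cdots LP_{e_n}.$$

Thus $L^n=\sum_{|w|=n}A_w$. A product of walk operators is a walk operator or zero, so they span an algebra $\mathcal A$ containing $I$ and $L$.

**Lemma 1** *There is $\kappa\in(0,1)$ such that $\|A_w\|\le\kappa^{|w|-1}$ for every walk.*

**Proof:** Since $b_\alpha>0$, a nonconstant function of $x_j$ has positive conditional variance given $x_i$. Conditioning therefore strictly decreases its norm. By compactness, all the conditional expectations in (2) have norm at most some $\kappa^2<1$. The nonzero blocks in (1) are identities. A nonzero $A_w$ alternates between the two kinds of block. $\square$

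This lemma is the only property of BP needed for the two criteria.

## 3 Schedules

We use the standard model of asynchronous iteration [2, 3]. At each time $t=0,1,\dots$, some super-messages are updated by

$$z_e(t+1)=s_e+\sum_fL_{ef}\,z_f(\tau_{ef}(t)),\qquad 0\le\tau_{ef}(t)\le t,$$

and the rest are unchanged. Each one is updated infinitely often, and $\tau_{ef}(t)\to\infty$. A schedule is *convergent* if there is a solution $z^*$ of $z=s+Lz$ such that $z(t)\to z^*$ for every $z(0)$. Every solution is stationary, so this forces $I-L$ to be invertible.

For comparison we also consider *damped* schedules. These may read convex combinations of past values, and may average the result with past values of the message being updated. The weights may depend on the messages involved and on the time.

The error evolves as $z(t)-z^*=T(t)(z(0)-z^*)$, where $T(t)$ does not depend on $\theta$. To describe these maps, let $\mathcal T_e$ be the smallest sets of *rows* such that

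$$P_e\in\mathcal T_e,\qquad\text{and}\qquad\sum_fL_{ef}T_f\in\mathcal T_e\ \text{ whenever all }T_f\in\mathcal T_f.\tag{3}$$

Let $\mathcal T=\{\sum_eT_e:T_e\in\mathcal T_e\}$. Then $T(t)\in\mathcal T$, or $T(t)\in\operatorname{conv}\mathcal T$ for a damped schedule. The *depth* of a map is the number of nested updates in its construction.

Conversely, any $T\in\mathcal T$ with $\rho(T)<1$ gives a convergent schedule when $I-L$ is invertible. No row of $T$ equals $P_e$, so each row ends with an update. Compute the intermediate rows one by one, perform all the final updates at once, and repeat from the new values. This schedule is periodic, has bounded delays and converges geometrically.

**Lemma 2** *The set $\mathcal T$ has the following properties.*

1. *It contains $I$ and $L$ and is closed under products.*
2. *If $F_w\in\mathcal T$ for each walk of length $n$, then $\sum_{|w|=n}A_wF_w\in\mathcal T$, with depth at most $n$ plus the largest depth of the $F_w$. In particular, rows can be mixed: $\sum_eP_eF_e\in\mathcal T$.*
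3. *Each $T\in\mathcal T$ equals $I+B(L-I)$, where $B$ is a finite sum of walk operators.*

**Proof:** The product $TT'$ is obtained by substituting $P_fT'$ for each initial row $P_f$ in the construction of $T$. The second claim follows from (3) by induction on $n$. For the third, if $T_f=P_f+B_f(L-I)$ for all $f$, then

$$\sum_fL_{ef}T_f=P_e+\Big(P_e+\sum_fL_{ef}B_f\Big)(L-I).\qquad\square$$

## 4 Convergence under Some Schedule

A *positive mode* with value $\lambda$ is a linear functional $\varphi$ on $\mathcal A$ such that

$$\varphi(I)=1,\qquad\varphi(A_w)\ge0\ \text{ for all }w,\qquad\varphi(AL)=\lambda\varphi(A)\ \text{ for all }A\in\mathcal A.\tag{4}$$

The value $\lambda=\varphi(L)$ is nonnegative. It is an eigenvalue of $L$, since otherwise $A=(L-\lambda I)^{-1}\in\mathcal A$ would give $\varphi(I)=0$. Let $\lambda_+$ be the largest value of a positive mode, or $0$ if there is none.

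We will use four classical facts about finite-dimensional real spaces.

- **Shapley–Folkman [15].** A point of $\sum_w\operatorname{conv}X_w$, a finite sum with $X_w\subset\mathbb R^k$, can be written as $\sum_wx_w$ with $x_w\in\operatorname{conv}X_w$ and with $x_w\in X_w$ for all but at most $k$ indices.
- **Perron–Frobenius for cones [1].** A linear map that preserves a closed, convex, pointed cone with nonempty interior has its spectral radius as an eigenvalue. Its adjoint has a corresponding eigenvector in the dual cone.
- **Wedderburn [10].** A matrix algebra that contains $I$ and acts irreducibly has no two-sided ideals except $0$ and itself.
- **Recession cones [13, section 8].** For a closed convex set $K$ and $x\in K$, the set $\{y:x+ty\in K\text{ for all }t\ge0\}$ is a closed convex cone that does not depend on $x$. It is nonzero if $K$ is unbounded.

**Theorem 1** *At any fixed point of BP, the following are equivalent.*

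*(a) $I-L$ is invertible and $\lambda_+<1$.*

*(b) Some periodic schedule of the undamped updates (1,2), with bounded delays, converges geometrically for every $\theta$.*

*(c) Some schedule, damped or not, is convergent.*

*If they hold and $\max(\kappa,\lambda_+)<\gamma<1$, then for all large $n$ the map $T$ of one period can be chosen with depth at most $n$ and $\rho(T)\le\gamma^n$. The fixed point is locally exponentially stable for BP itself under the same schedule.*

In particular, it suffices that $L$ has no real eigenvalue in $[1,\infty)$. Negative and nonreal eigenvalues do no harm, however large they are.

**Proof:** Clearly (b) implies (c). Under (c), $I-L$ is invertible and $T(t)\to0$ within $\operatorname{conv}\mathcal T$. A positive mode with $\lambda\ge1$ would give, by lemma 2,

$$\varphi(T)=1+(\lambda-1)\varphi(B)\ge1\qquad\text{for all }T\in\mathcal T,$$

which is impossible. So (c) implies (a). Now assume (a).

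*Step 1: irreducible blocks.* Choose a maximal chain of $\mathcal A$-invariant subspaces of $U$ and an orthonormal basis adapted to it. Every $A\in\mathcal A$ is then block triangular, with diagonal blocks $\pi_k(A)$. Each $\pi_k$ is an algebra homomorphism whose image $\mathcal A_k$ acts irreducibly. Also $\|\pi_k(A)\|\le\|A\|$ and $\rho(A)=\max_k\rho(\pi_k(A))$.

Let $\Gamma_k$ be the closed convex cone generated by the $\pi_k(A_w)$. It spans $\mathcal A_k$ and is closed under products, so $\Gamma_k\cap(-\Gamma_k)$ is a two-sided ideal. Hence either $\Gamma_k$ is pointed or $\Gamma_k=\mathcal A_k$.

*Step 2: if $\Gamma_k$ is pointed, then $\rho(\pi_k(L))\le\lambda_+$.* Right multiplication by $\pi_k(L)$ on $\mathcal A_k$ preserves $\Gamma_k$. It has the same minimal polynomial as $\pi_k(L)$, and so the same spectral radius $\lambda$. Thus there is a nonzero functional $\chi$, nonnegative on $\Gamma_k$, with $\chi(X\pi_k(L))=\lambda\chi(X)$ for all $X\in\mathcal A_k$. Choose a walk $v$ with $\chi(\pi_k(A_v))>0$. Then

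$$\varphi(A)=\chi(\pi_k(A_vA))\big/\chi(\pi_k(A_v))$$

is a positive mode with value $\lambda$.

*Step 3: if $\Gamma_k=\mathcal A_k$, then $\pi_k(Q_k)=0$ for some $Q_k\in\operatorname{conv}\mathcal T$.* In this step we work in $\mathcal A_k$ and omit $\pi_k$. Let $K$ be the closure of $\operatorname{conv}\mathcal T$. Like $\mathcal T$, it contains $I$ and $L$ and is closed under products and under mixing of rows.

We first show that $0\in K$. If $K$ is bounded, so are the powers of $L$. The averages $\frac1n\sum_{j=0}^{n-1}L^j=\frac1n(I-L^n)(I-L)^{-1}$ then lie in $K$ and tend to $0$.

If $K$ is unbounded, let $\Omega\ne\{0\}$ be its recession cone and take $Y\in\Omega$, so that $I+tY\in K$ for $t\ge0$. Multiplying this ray by $T\in K$ shows that $TY,YT\in\Omega$. Mixing its rows with those of $I$ shows that $P_eY\in\Omega$. So $\Omega$ is invariant under left multiplication by every $A_w$, hence by $\Gamma_k=\mathcal A_k$. It is therefore a subspace and a left ideal.

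Next, $I+P_e(L-I)\in K$, which gives $YP_e(L-I)\in\Omega$. Since $\Omega L\subset\Omega$ and $(L-I)^{-1}$ is a polynomial in $L$, we get $YP_e\in\Omega$. Thus $\Omega$ is a nonzero two-sided ideal, and $K=\mathcal A_k$. In both cases $0\in K$.

Mixing rows of $I$ and $0$ now gives $P_e\in K$, so every $A_w$ lies in $K$. A functional that is nonnegative on $K$ is then nonnegative on $\Gamma_k=\mathcal A_k$, and must vanish. Hence $K$ has no supporting hyperplane at $0$, so $0$ is an interior point. A convex set has the same interior as its closure, and therefore $0\in\operatorname{conv}\mathcal T$.

*Step 4: rounding.* Let $Q$ be the product of the $Q_k$ from step 3, or $I$ if there are none. Then $Q\in\operatorname{conv}\mathcal F$ for a finite set $\mathcal F\subset\mathcal T$. Fix $\gamma'$ with $\max(\kappa,\lambda_+)<\gamma'<\gamma$. By steps 2 and 3,

$$\|\pi_k(L^nQ)\|=O(\gamma'^{\,n})\qquad\text{for every }k.$$

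Now $L^nQ=\sum_{|w|=n}A_wQ$ lies in $\sum_w\operatorname{conv}(A_w\mathcal F)$, in a space of dimension $q^2$. By Shapley–Folkman, $L^nQ=\sum_wA_wQ_w$ with $Q_w\in\operatorname{conv}\mathcal F$, and with $Q_w\in\mathcal F$ for all but at most $q^2$ walks. Replace each exceptional $Q_w$ by any member of $\mathcal F$ and call the resulting sum $T_n$.

By lemma 2, $T_n\in\mathcal T$ and its depth is at most $n+O(1)$. By lemma 1,

$$\|T_n-L^nQ\|\le q^2\kappa^{n-1}\operatorname{diam}\mathcal F.$$

Hence $\rho(T_n)\le\max_k\|\pi_k(T_n)\|=O(\gamma'^{\,n})$. This proves (b) and the stated rate.

Finally, run one period of the schedule on the BP log-messages, taken modulo constants. The resulting map is smooth, and by the chain rule its Jacobian at the fixed point is $T_n$. Since $\rho(T_n)<1$, the fixed point is locally exponentially stable. $\square$

Lemma 1 is essential here. The iteration $z\leftarrow-2z$ has no positive mode and is stabilized by damping, but no choice of delays makes it converge.

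## 5 Convergence under Every Schedule

Let $S_n=\sum_{|w|=n}\|A_w\|$. Since $S_{n+k}\le S_nS_k$, we can define

$$\rho_1=\lim_{n\to\infty}S_n^{1/n}=\inf_{n\ge1}S_n^{1/n}.$$

This is a form of the 1-radius of a family of matrices [12]. We have $\lambda_+\le\rho(L)\le\rho_1$. For scalar messages, $\rho_1=\rho(|L|)$ with absolute values taken entrywise, and the next theorem reduces to the criterion of [3].

**Theorem 2** *Every schedule is convergent if and only if $\rho_1<1$.*

**Proof:** Suppose $\rho_1<1$, so that $I-L$ is invertible. By (3), $T(t)$ is a sum of $A_w$ over distinct walks. Suppose that from some time on all these walks have length at least $n$. Eventually only values from that time on are read, and every super-message is updated again. After that, all the walks have length at least $n+1$. By induction, $\limsup_t\|T(t)\|\le\sum_{k\ge n}S_k$ for every $n$, so $T(t)\to0$.

Conversely, suppose $\rho_1\ge1$, so that $S_n\ge1$ for all $n\ge1$. We may assume $\rho(L)<1$, since otherwise the parallel schedule fails. In orthonormal coordinates, the norm of a matrix is at most the sum of the moduli of its $q^2$ entries. Selecting one entry and one sign therefore gives a set $\mathcal W_n$ of walks of length $n$ with $\|\sum_{w\in\mathcal W_n}A_w\|\ge1/(2q^2)$. As $L^n\to0$ and $L-I$ is invertible, the maps

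$$L^n+\sum_{w\in\mathcal W_n}A_w(L-I)\tag{5}$$

do not tend to zero.

Consider the following schedule. Stage 0 consists of the initial values and the results of one parallel update. Stage $n$ updates each super-message once for every way of choosing its inputs from stage $n-1$. Every stage is finite, so this is a valid schedule. Stage $n$ produces every row of every map $\sum_{|w|=n}A_wF_w$ with $F_w\in\{I,L\}$, and these maps include (5). Hence $T(t)\not\to0$. $\square$

## 6 Binary Variables

When all variables are binary, each super-message is a scalar multiple of the standardized variable. The nonzero entries of $L$ are then ones and correlation coefficients. Let $C_\alpha$ be the correlation matrix of $b_\alpha$, and put

$$H=I+\sum_\alpha\big(C_\alpha^{-1}-I\big),\tag{6}$$

where each summand acts on the nodes of $\alpha$. Up to diagonal scaling, this is the matrix inverted in [19, section 6.2]. It is the Hessian of the Bethe free energy after minimizing over the factor beliefs. Thus the fixed point is a nondegenerate local minimum exactly when $H\succ0$.

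### 6.1 General Factors

Draw an arc $e\to f$ whenever $L_{ef}\ne0$. Call a strongly connected component $S$ *balanced* if the product of the entries around each of its directed cycles is positive.

**Lemma 3** *$\lambda_+$ is the largest value of $\rho(|L_{SS}|)$ over balanced components $S$, or $0$ if there are none.*

**Proof:** Let $\varphi$ be a positive mode and choose $e$ with $\varphi(P_e)>0$. For each $f$ reachable from $e$, the matrix unit $E_{ef}$ lies in $\mathcal A$. Put $v_f=\varphi(E_{ef})$, and let $a_f\ne0$ be the weight of some walk from $e$ to $f$. By (4),

$$\sum_gL_{fg}v_g=\lambda v_f,\qquad a_fv_f\ge0,\qquad a_fL_{fg}v_g\ge0.$$

If $v_f=0$, these relations force $v_g=0$ for every successor $g$. So the support of $v$ is a union of components. On it we have $v_fL_{fg}v_g\ge0$. These components are therefore balanced, and $|v|$ is a positive eigenvector of $|L|$ restricted to their union. Hence $\lambda$ is the largest of their spectral radii.

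Conversely, let $S$ be balanced and $e\in S$. All directed walks from $e$ to a given $f\in S$ have the same sign. Attach these signs to the Perron vector of $|L_{SS}|$ to obtain $v$. A walk cannot leave $S$ and return, so $\varphi(A)=\sum_{f\in S}A_{ef}v_f/v_e$ satisfies (4) with $\lambda=\rho(|L_{SS}|)$. $\square$

The proof of theorem 1 gives no bound on the period. We now show that a polynomial period suffices in the basic unbalanced case.

**Theorem 3** *Fix $d$, $a>0$, $\varepsilon>0$ and the constant $\kappa$ of lemma 1. Suppose that $L$ is irreducible and not balanced, that $\rho(|L|)\ge1+\varepsilon$, and that $I-L$ is invertible. Suppose also that each row of $L$ has at most $d$ nonzero entries, all of modulus at least $a$. Then there is a schedule with*

$$q^{O(1)}\log\big(2+\|(I-L)^{-1}\|_\infty\big)$$

*updates per period that at least halves the maximum norm of the error in each period.*

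**Proof:** We regard rows as vectors in $\mathbb R^q$ with the $\ell^1$ norm. Fix an initial error $y$ with $\|y\|_\infty=1$. At stage 0, keep the two values $y_e$ and $(Ly)_e$ for each $e$. At each later stage, compute the largest and the smallest value obtainable from the previous stage, using $2q$ updates. The gaps at stage $n$ form the vector $|L|^n\,|(I-L)y|$.

Since $\rho(|L|)\le d$, the entries of the left Perron vector of $|L|$ differ by a factor of at most $(d/a)^q$. So some value at stage $n$, at a super-message $f$, has modulus at least

$$X_n=\frac{(1+\varepsilon)^n(a/d)^q}{2q\,\|(I-L)^{-1}\|_\infty}.$$

The digraph on pairs $(e,\pm)$ that tracks the sign of a walk is strongly connected. So every $e$ has walks to $f$ of both signs, with length at most $2q$. Pass the large value back along the appropriate walk, reading initial values for all other inputs. The result at $e$ is at most $-a^{2q}X_n+2qd$. This is negative for some $n=n_0=O\big(q+\log(2+\|(I-L)^{-1}\|_\infty)\big)$ that does not depend on $y$.

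Consider the finitely many rows in $\mathcal T_e$ obtained in this way as $y$ varies. No $y$ is positive on all of them, so their convex hull contains $0$. By Carathéodory's theorem, $0\in\operatorname{conv}\mathcal F_e$ for a set $\mathcal F_e$ of at most $q+1$ of them. Each costs $O(qn_0)$ updates and has depth $O(n_0)$, so its norm is at most some $r=d^{O(n_0)}$.

Choose $h=O(\log q)$ with $2q\kappa^{h-1}\le\frac12$. Apply Shapley–Folkman in $\mathbb R^q$ to the walks of length $h$ from $e$. This gives $0=\sum_wA_wQ_w$, where $Q_w\in\operatorname{conv}\mathcal F_f$ if $w$ ends at $f$, and $Q_w\in\mathcal F_f$ with at most $q$ exceptions. Replace each exception by a random member of $\mathcal F_f$ with mean $Q_w$. We obtain a random row in $\mathcal T_e$ with mean $0$ and norm at most $2rq\kappa^{h-1}\le r/2$.

By Carathéodory's theorem, at most $q+1$ of these rows form a new set $\mathcal F_e$ whose hull contains $0$. Each costs at most $d^h=q^{O(1)}$ further updates. After $O(n_0)$ repetitions, all rows have norm at most $\frac12$, and we take one for each $e$. $\square$

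### 6.2 Pairwise Factors

Now let every factor $\alpha=\{i,j\}$ be a pair, with correlation $c_\alpha\in(-1,1)$. Update (2) becomes $M_{\alpha j}\leftarrow c_\alpha N_{i\alpha}$. Several factors may join the same pair of nodes. Factors with $c_\alpha=0$ transmit nothing, so we assume that all $c_\alpha\ne0$ and that the graph is connected. The graph is *frustrated* if the product of the $c_\alpha$ around some cycle is negative. Write $H(c)$ for (6).

The next lemma is essentially known from the zeta function formula of [18] and the walk-sum analysis of [11]. We include a proof.

**Lemma 4** *(i) A complex number $\mu\ne0$ with $\mu^4\ne c_\alpha^2$ for all $\alpha$ is an eigenvalue of $L$ if and only if $H(c/\mu^2)$ is singular. (ii) $\rho(|L|)<1$ if and only if $H(|c|)\succ0$.*

**Proof:** At a solution of (1,2) we have $R_i=N_{i\alpha}+M_{\alpha i}$ for every $\alpha\ni i$. Written as vectors on $\alpha$, this gives $N_\alpha=C_\alpha^{-1}R_\alpha$ and $M_\alpha=R_\alpha-N_\alpha$. The definition of $R$ then becomes $HR=\theta$. These steps are reversible and hold for complex $c_\alpha\ne\pm1$. Dividing the $M$ components by $\mu$ turns $Lz=\mu z$ into the equations with $\theta=0$ and correlations $c/\mu^2$. This proves (i).

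For (ii) we may assume $c>0$. If $\rho(L)<1$, then $H(uc)$ is nonsingular for $0\le u\le1$ by (i), and $H(0)=I$. So $H(c)\succ0$.

Conversely, a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [1]. Taking all $\theta_i=1$ thus gives $R>0$, with $N_{i\alpha}=(R_i-c_\alpha R_j)/(1-c_\alpha^2)$. Suppose some $N_{i\alpha}\le0$, and choose one with $R_i$ smallest. By (1), $N_{k\beta}<0$ for some $\beta=\{i,k\}$. Then $R_k<c_\beta R_i<R_i$, a contradiction. So $z^*>0$, and $L^2z^*=z^*-s-Ls<z^*$ in every entry. Hence $\rho(L)<1$. $\square$

**Theorem 4** *In a binary pairwise model, a convergent schedule exists if and only if either $H\succ0$, or $H$ is nonsingular and the graph is frustrated. In particular, all conclusions of theorem 1 hold at every nondegenerate local minimum of the Bethe free energy.*

**Proof:** By lemma 4, $I-L$ is invertible exactly when $H$ is. If the graph is not frustrated, relabeling states makes every $c_\alpha$ positive. Then $\lambda_+=\rho(L)$ by lemma 3, and this is below one exactly when $H\succ0$.

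Suppose the graph is frustrated. Directed cycles of $L$ are closed non-backtracking walks in the factor graph, so they lie in the core that remains after repeatedly deleting leaves. If the core is a single cycle, then $\rho(|L|)<1$. Otherwise we use the following fact [8]: the non-backtracking digraph of a connected graph with minimum degree at least two, other than a cycle, is strongly connected. The core thus gives a single component. It contains a negative cycle, so $\lambda_+=0$. In both cases $\lambda_+<1$. $\square$

For pairwise models, the condition of theorem 2 is necessary even without delays. A *fixed order* performs each of the updates (1,2) once per sweep, always in the same sequence and always on current values. The use of alternating signs in the next proof goes back to [3]; see also [16].

**Theorem 5** *In a binary pairwise model, the following are equivalent.*

*(a) $H(|c|)\succ0$.*

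*(b) Every schedule is convergent.*

*(c) For every fixed order and every $\theta$ supported on one node, the responses converge when the super-messages start at zero.*

**Proof:** Lemma 4 and theorem 2 show that (a) and (b) are equivalent, and (b) implies (c). Suppose (a) fails, so that $\rho(|L|)\ge1$.

Number the nodes. A sweep visits them in increasing order, updating all $N_{i\alpha}$ during the visit to $i$. For $\beta=\{i,j\}$, update $M_{\beta j}$ either just after or just before the visit to $i$. Let $N(t)$ be the values written in sweep $t$, with $N(t)=0$ for $t\le0$.

In sweep $t$, node $j$ reads $c_\beta N_{i\beta}(t-\delta_{i\beta})$. Here $\delta_{i\beta}=\mathbf 1[i>j]$ for the first placement, and it is one larger for the second. Choose the placement with $(-1)^{\delta_{i\beta}}c_\beta>0$. Then $u(t)=(-1)^{t-1}(N(t)-N(t-1))$ satisfies

$$u_{j\alpha}(t)=\theta_j\mathbf 1[t=1]+\sum_{\beta=\{i,j\}\ne\alpha}|c_\beta|\,u_{i\beta}(t-\delta_{i\beta}).\tag{7}$$

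The coefficient matrix of (7) is the block of $|L|^2$ on the $N$ components. It has a left eigenvector $\ell\ge0$ with eigenvalue $\rho(|L|)^2\ge1$. Choose $(k,\alpha)$ with $\ell_{k\alpha}>0$, and let $\theta_k=1$ and $\theta_j=0$ for $j\ne k$. Then $u\ge0$, by induction over the updates.

Put $\Phi(t)=\sum_f\ell_f\sum_{0\le r<\delta_f}u_f(t-r)$. By (7),

$$\Phi(t)-\Phi(t-1)=\sum_f\ell_f\big(u_f(t)-u_f(t-\delta_f)\big)\ge\ell_{k\alpha}\mathbf 1[t=1].$$

So $\Phi(t)\ge\ell_{k\alpha}$ for all $t\ge1$, and some $u_{i\beta}(t)$ does not tend to zero. Let $j$ be the other node of $\beta$. Between consecutive visits to $j$, all terms of $R_j$ change in the same direction. The change in $R_j$ thus has modulus at least $|c_\beta|u_{i\beta}(t-\delta_{i\beta})$, and $R_j$ does not converge. $\square$

## 7 Matrix Inversion

Let $W\succ0$ be the precision matrix of a Gaussian random field on a connected graph. Each factor $\alpha=\{i,j\}$ carries an interaction $W_\alpha\ne0$, and the interactions on a pair sum to $W_{ij}$. The precision messages of BP solve

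$$p_{i\alpha}=W_{ii}-\sum_{\beta=\{i,k\}\ne\alpha}W_\beta^2/p_{k\beta}.\tag{8}$$

Let $p_i$ be the same expression with no factor omitted. Call a solution of (8) *proper* if every matrix $\Lambda_\alpha=\begin{pmatrix}p_{i\alpha}&W_\alpha\\W_\alpha&p_{j\alpha}\end{pmatrix}$ is positive definite.

In factor graph form, the inversion algorithm of [19] consists of (1) and $M_{\alpha j}\leftarrow-(W_\alpha/p_{i\alpha})N_{i\alpha}$. With $\theta_i=\mathbf 1[i=l]$, it returns $R_i/p_i$ as its value for $(W^{-1})_{il}$.

**Theorem 6** *At any proper solution of (8), some periodic schedule of these updates converges geometrically and returns $W^{-1}$. The updates converge in every fixed order if and only if $W$ is walk-summable, that is, if and only if $W$ remains positive definite when each off-diagonal entry is replaced by $-|W_{ij}|$. For the second claim we assume that interactions on the same pair have the same sign.*

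**Proof:** The diagonal entries of $\Lambda_\alpha^{-1}$ are $1/p_i$ and $1/p_j$. Divide each quantity located at node $i$ by $\sqrt{p_i}$. This gives the recursion of section 6.2, with $c_\alpha=-W_\alpha/\sqrt{p_{i\alpha}p_{j\alpha}}\in(-1,1)$, so lemma 1 holds.

With $D=\operatorname{diag}(p_i^{-1/2})$, we have $C_\alpha^{-1}=D\Lambda_\alpha D$ on the nodes of $\alpha$. Also $p_i+\sum_{\alpha\ni i}(p_{i\alpha}-p_i)=W_{ii}$. Hence $H(c)=DWD\succ0$, and the rescaled equation $HR=\theta$ shows that the output is $W^{-1}$. Replacing $c$ by $|c|$ replaces each off-diagonal $W_{ij}$ by $-|W_{ij}|$. The proofs of theorems 4 and 5 now apply unchanged. $\square$

A proper solution can always be arranged by splitting factors, a device used in [14]. Scale $W$ to unit diagonal and split each interaction into $k\ge\max(2,\,4\max_i\sum_{j\ne i}W_{ij}^2)$ equal parts. Then (8) maps the box $\frac12\le p_{i\alpha}\le1$ into itself, so it has a solution there by Brouwer's theorem. This solution is proper because $|W_\alpha|<\frac12$. Thus the super-messages can be scheduled to invert every positive definite matrix. Earlier routes to this class of matrices use diagonal loading with an outer loop [7] or reweighting [14].

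## 8 Examples

In both examples the states are $\pm1$, all $b_i$ are uniform, $\psi_i=1$ and $\psi_\alpha=b_\alpha$. Uniform messages are then a fixed point with these beliefs.

**The thresholds differ.** Take the complete bipartite graph on $16+16$ nodes, with $c_{ij}=c\,h_{ij}$ for a Hadamard matrix $h$ and $0<c<1$. The eigenvalues of $H$ are $(1\pm4c+15c^2)/(1-c^2)>0$. By lemma 4, the squared eigenvalues of $L$ are $c(\pm2\pm\sqrt{-11})$, apart possibly from $0$ and $\pm c$. Also $\rho(|L|)^2=15c$. This gives the following exact ranges.

| The super-messages converge under | Range |
|---|---|
| every schedule, or every fixed order | $c<1/15$ |
| parallel updates | $c<1/\sqrt{15}$ |
| some periodic undamped schedule | $c<1$ |

For $c\ge\frac12$, both $L^2$ and $L$ have an eigenvalue with real part at least one, so no damping constant rescues the parallel updates.

For $1/15\le c<1/\sqrt{15}$, the fixed point is stable, yet a fixed order fails to converge from the zero initialization. This refutes the scheduling clause of [19, Theorem 6]. The clause also fails if (1) is substituted into (2) before scheduling. To see this, insert a new variable on each edge, with correlations $\sqrt c$ and $h_{ij}\sqrt c$. After rescaling, the substituted updates of the new model are exactly (1,2) for the old one.

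**Theorem 4 needs pairwise factors.** Take two groups of four variables, and two factors that each contain all eight. To sample the first factor belief, set all variables to one fair sign and flip a uniformly chosen member of the second group. Then, with probability $\frac1{10}$, replace the result by a uniform configuration. For the second factor, exchange the groups.

On vectors that are constant on each group,

$$C_1=\tfrac1{10}I+\tfrac9{10}\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad C_2=\tfrac1{10}I+\tfrac9{10}\begin{pmatrix}1&2\\2&4\end{pmatrix}.$$

Their unit eigenvectors with eigenvalue $\frac1{10}$ have inner product $\frac45$. So on this subspace $H=C_1^{-1}+C_2^{-1}-I\succeq\big(10(1-\frac45)-1\big)I=I$. On its orthogonal complement, $H=10I$. The fixed point is therefore a nondegenerate local minimum.

However, $L$ is entrywise nonnegative, and $L^4$ has the diagonal block $(C_2-I)(C_1-I)$, with eigenvalue $4(\frac9{10})^2>1$. Hence $\lambda_+=\rho(L)>1$, and no schedule is convergent, with or without damping.

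## 9 Discussion

Three numbers, $\lambda_+\le\rho(L)\le\rho_1$, govern the linear response updates at a nondegenerate fixed point. Some schedule converges exactly when the first is below one, the parallel schedule exactly when the second is, and every schedule exactly when the third is. For binary models with nonnegative correlations the three coincide, and the statement in [19] is correct as it stands.

Theorem 1 is an existence result. Its schedule serves all perturbations and all initial values, and by continuity it also serves nearby models. But it is tailored to the fixed point and reads old values out of order, and we do not claim that finding it is cheaper than inverting $H$.

Several questions remain. We do not know when a convergent schedule without delays exists, or whether a good schedule can be found by a local rule. It would also be useful to extend the polynomial bound of theorem 3 to larger alphabets.
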